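\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\F}{\mathbb F}
\newcommand{\B}{\mathcal B}
\DeclareMathOperator{\spec}{spec}

\title{\bf Exact tail asymptotics for fluid models driven by several $M/M/c$ queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stable fluid buffer whose bounded net input rate is modulated by a
reversible Markov chain with a spectral gap. We prove that the stationary tail is
asymptotic to a constant multiple of a Chernoff bound, provided that the tilted
semigroup has regularly varying rank-one asymptotics and that its growth rate is
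differentiable at the decay rate $\alpha$. The background may have any dimension. For
any number of independent $M/M/c$ queues with additive, eventually constant rates, the
tail is asymptotic to $Cx^{-\beta}e^{-\alpha x}$, and each queue contributes $0$, $1/2$
or $3/2$ to $\beta$. For two independent queues and an arbitrary rate function that is
eventually constant in each queue length, there are exactly eight types of tail
asymptotics, two of them with logarithmic factors. For suitably tuned two-node Jackson
networks, every real exponent $\beta>3$ occurs.
\end{abstract}

\section{Introduction}

A Markov-modulated fluid queue is the standard model of a buffer shared by many
sources. When each source has finitely many states, the stationary content $X$
satisfies $P\{X>x\}\sim Ce^{-\alpha x}$, and $\alpha$ is found by adding the effective
bandwidths of the sources; see Anick, Mitra and Sondhi \cite{AMS82}, Stern and Elwalid
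\cite{SE91}, and Elwalid and Mitra \cite{EM93}. Glynn and Whitt \cite{GW94} identified
the decay rate for much more general inputs. With infinitely many background states,
however, the tail is in general not a constant multiple of $e^{-\alpha x}$.

The correction is well studied when the background is a single queue. Integral
representations were obtained by Virtamo and Norros \cite{VN94} for the $M/M/1$ queue
and by van Doorn and Scheinhardt \cite{DS97} for birth-death processes. Li, Liu and Zhao
\cite{LLZ18} treated the $M/M/c$ queue by the kernel method. Under an assumption on the
zeros of an auxiliary function, which they conjectured to be redundant, they found the
three prefactors $x^{k-1}$, $x^{-1/2}$ and $x^{-3/2}$, where $k$ is the order of a pole.
The two half-integer powers also describe the bridges of Foley and McDonald \cite{FM05},
and they recur throughout the theory of two-dimensional queueing systems surveyed by
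Zhao \cite{Z21}.

Much less is known when several such queues feed one buffer. With $N$ queues the model
has dimension $N+1$, and its fundamental equation contains unknown functions of several
variables. Conditions for a purely exponential tail with countably many background
states were given, in a discrete setting, by Miyazawa and Zhao \cite{MZ04}. Dai, Dawson
and Zhao \cite{DDZ18} found three types for a particular three-dimensional Brownian
tandem queue. Zwart, Borst and Mandjes \cite{ZBM04} obtained exact asymptotics for
several on-off sources with regularly varying on-periods, a regime in which $\alpha=0$.
To our knowledge, the non-exponential asymptotics of a buffer driven by several $M/M/c$
queues have not been determined, even for two $M/M/1$ queues. Our main results are the
following.

\begin{enumerate}
\item A transfer theorem that does not depend on the dimension. Suppose that the
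background is reversible with a spectral gap and that the rates are bounded. Then
$e^{\alpha x}P\{X>x\}$ always has a finite limit, and we characterize when this limit is
positive (Theorem~\ref{th-exp}). Under a regular variation condition and a
differentiability condition, Theorem~\ref{th-transfer} gives
\[
 P\{X>x\}\sim C e^{-\alpha x}\,E\,e^{\alpha S(x/v)},
\]
where $S(t)$ is the net input over $[0,t]$ and $v$ is its drift after exponential
tilting. Thus the Chernoff bound at time $x/v$ is exact up to a constant.

\item Exact asymptotics for any number of sources. For $N$ independent $M/M/c$ queues
with additive, eventually constant rates, and for all stable parameter values,
\[
 P\{X>x\}\sim Cx^{-(\beta_1+\dots+\beta_N)}e^{-\alpha x},
 \qquad \beta_k\in\{0,\tfrac12,\tfrac32\}
\]
(Theorem~\ref{th-N}). Given $\alpha$, the number $\beta_k$ is read off from a finite
recursion involving only the $k$th source. The case $N=1$ shows that the three types of
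\cite{LLZ18} hold without the assumption made there, and that the pole is always simple.

\item A complete classification for two independent queues. The rate may now be any
function of the two queue lengths that is eventually constant in each. The prefactor of
$e^{-\alpha x}$ is then a constant multiple of one of
\begin{equation}\label{eight}
 1,\quad \frac1{\log x},\quad \frac1{x^{1/2}},\quad \frac1x,\quad
 \frac1{x\log^2x},\quad \frac1{x^{3/2}},\quad \frac1{x^2},\quad \frac1{x^3}.
\end{equation}
No critical parameter value is excluded, and all eight types occur for every pair of
stable queues (Theorem~\ref{th-eight}).

\item No finite list of types exists once customers may move between the queues. For
every real $\beta>3$ we exhibit a lightly loaded reversible two-node Jackson network and
a drain rate for which $P\{X>x\}\sim Cx^{-\beta}e^{-\alpha x}$
(Theorem~\ref{th-jackson}).
\end{enumerate}

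The kernel method relies on analytic continuation partly because the monotonicity
required by real Tauberian theorems is hard to verify \cite{Z21}. Our starting point is
that reversibility supplies it. The function $e^{\alpha x}P\{X>x\}$ is one value of a
bilinear form whose diagonal values are completely monotone in $x$. This extends to
general countable chains the real spectral expansions of \cite{SE91,DS97}.

Several ingredients come from elsewhere. Our fundamental equation is a version of
Bene\v{s}'s formula \cite{B63}. The six functions in Lemma~\ref{lem-corner} are the
large-time rates of subcritical and critical Schr\"odinger heat kernels in dimensions
$2$, $4$ and $6$, see Murata \cite{M84}, and we use the Birman--Schwinger technique of
that theory. Rank-one polynomial asymptotics of semigroups are studied by Pollett
\cite{P26}, who treats birth-death processes and shows that they can fail in general.
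The exponents in Theorem~\ref{th-jackson} come from Denisov and Wachtel \cite{DW15}.

Section~\ref{sec2} introduces the model and the fundamental equation.
Section~\ref{sec3} proves complete monotonicity, and Section~\ref{sec4} proves the
transfer theorem. Sections~\ref{sec5} and~\ref{sec6} treat $N$ additive sources and two
queues with arbitrary rates, respectively. Two special cases are worked out in
Section~\ref{sec7}, and Section~\ref{sec8} contains concluding remarks. Standard facts
from spectral and analytic perturbation theory can be found in \cite{RS78}.

\section{Model description and fundamental equation}\label{sec2}

Let $\{Z(t),t\in\mathbb R\}$ be a stationary, irreducible, non-explosive Markov chain
on a countable set $\mathbb E$, with generator $Q$ and stationary distribution $\xi$. In
state $i$ the net input rate is $r_i$. We write $R$ for multiplication by $r$, and
$\ip fg=\sum_i\xi_if(i)g(i)$. Let $\B$ be the space of bounded real functions on
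$\mathbb E$, and $\B_+$ the set of its nonnegative members other than $0$. All fluid
models below satisfy the following assumption.

\begin{assumption}\label{ass}
(i) $Z$ is reversible, and $0$ is an isolated point of the spectrum of $Q$ on
$L^2(\xi)$.

(ii) $r$ is bounded, $\sum_i\xi_ir_i<0$, and $r_i>0$ for some $i$.
\end{assumption}

The net input and the stationary fluid level are
\[
 S(t)=\int_0^tr_{Z(s)}\,ds,\qquad X(t)=\sup_{u\le t}\int_u^tr_{Z(s)}\,ds .
\]
We abbreviate $(X(0),Z(0))$ to $(X,Z)$. By the Feynman--Kac formula, for complex
$\theta$,
\begin{equation}\label{FK}
 E\big[f(Z(0))\,e^{\theta S(t)}g(Z(t))\big]=\ip f{e^{t(Q+\theta R)}g}.
\end{equation}
For real $\theta$ put $\Lambda(\theta)=\sup\spec(Q+\theta R)$, so that
$Ee^{\theta S(t)}\le e^{t\Lambda(\theta)}$. The function $\Lambda$ is finite and convex,
vanishes at $0$, and tends to infinity as $\theta\to\infty$. The spectral gap gives
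$\Lambda'(0)=\sum_i\xi_ir_i<0$. Hence $\Lambda$ has a unique positive zero $\alpha$, and
$\Lambda<0$ on $(0,\alpha)$. We set
\[
 H=Q+\alpha R\le0,\qquad k_t(f,g)=\ip f{e^{tH}g}.
\]

\begin{remark}\label{rem-one}
Suppose that (i) holds, that $r\neq0$ is bounded, and that $\sup\spec(Q+R)=0$. Then (ii)
holds and $\alpha=1$. Indeed, $\sum_i\xi_ir_i=\ip1{(Q+R)1}\le0$, and equality would
force $r=(Q+R)1=0$. So $\Lambda$ is negative just to the right of $0$. As
$\Lambda(1)=0$, some $r_i$ is positive.
\end{remark}

For $f,g\in\B$ define the occupation measure
\[
 U_{f,g}(dx)=\int_0^\infty E\big[f(Z(0))g(Z(t));\,S(t)\in dx\big]\,dt .
\]
It is bilinear in $(f,g)$, and symmetric by reversibility. For $0<\Re\theta<\alpha$ we
have, with absolute convergence,
\begin{equation}\label{laplace}
 \int_{\mathbb R}e^{\theta x}U_{f,g}(dx)=\ip f{(-Q-\theta R)^{-1}g}.
\end{equation}
The unknown boundary probabilities enter through the bounded function
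\[
 b(i)=\max(-r_i,0)\,P\{X=0\mid Z=i\}.
\]

\begin{lemma}\label{lem-fund}
We have $b\in\B_+$, and for every $g\in\B$,
\begin{equation}\label{fund}
 E[g(Z);X>x]\,dx=U_{b,g}(dx).
\end{equation}
\end{lemma}

\begin{proof}
Let $W_t=\int_{-t}^0r_{Z(s)}ds$ and $M_t=\sup_{u\ge t}W_u=W_t+X(-t)$. The function $M$
is Lipschitz and decreases from $X$ to $-\infty$. It is locally constant on $\{M>W\}$,
and $M'=W'$ almost everywhere on $\{M=W\}$. Therefore, for measurable $\psi\ge0$,
\[
 \int_{-\infty}^{X}\psi(x)\,dx
 =\int_0^\infty\psi(W_t)\max(-r_{Z(-t)},0)\,\one\{X(-t)=0\}\,dt .
\]
Multiply by $g(Z(0))$, where we may assume $g\ge0$, and take expectations. Since $X(-t)$
depends only on the path before time $-t$, the Markov property and stationarity give
\eqref{fund}. Taking $g=1$ shows that $b\ne0$.
\end{proof}

Nothing about $b$ other than $b\in\B_+$ will be needed.

\section{Spectral representation and complete monotonicity}\label{sec3}

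\begin{lemma}\label{lem-cm}
For $f,g\in\B$, the restriction of $U_{f,g}$ to $(0,\infty)$ has a smooth density, which
we write as $e^{-\alpha x}u_{f,g}(x)$. For every $f\in\B$, of whatever sign, $u_{f,f}$
is completely monotone.
\end{lemma}

\begin{proof}
Let $\theta_0=\alpha/2$ and $A=-Q-\theta_0R$, so that $A\ge-\Lambda(\theta_0)>0$. The
operator $K=A^{-1/2}RA^{-1/2}$ is bounded and self-adjoint. Since
$A-\theta_0R=-H\ge0$, we have $K\le s_*:=1/\theta_0$. Let $\nu_f$ be the spectral
measure of $K$ at the vector $A^{-1/2}f$. By \eqref{laplace}, for real $y$,
\[
 \int e^{iyx}e^{\theta_0x}U_{f,f}(dx)
 =\ip{A^{-1/2}f}{(I-iyK)^{-1}A^{-1/2}f}=\int\frac{\nu_f(ds)}{1-iys}.
\]
Now $(1-iys)^{-1}$ is the characteristic function of $s$ times a standard exponential
variable. By uniqueness of Fourier transforms, $e^{\theta_0x}U_{f,f}(dx)$ is the mixture
of these laws under $\nu_f$. Only $s>0$ contributes on $(0,\infty)$, so
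\begin{equation}\label{cm}
 u_{f,f}(x)=\int_{(0,s_*]}s^{-1}e^{-(1/s-1/s_*)x}\,\nu_f(ds),\qquad x>0 .
\end{equation}
Finally, $4u_{f,g}=u_{f+g,f+g}-u_{f-g,f-g}$.
\end{proof}

By \eqref{fund} and right-continuity, for all $x>0$ and $\mathbb A\subset\mathbb E$,
\begin{equation}\label{tail}
 P\{X>x,\,Z\in\mathbb A\}=e^{-\alpha x}u_{b,\one_{\mathbb A}}(x).
\end{equation}
Let $p$ be regularly varying at infinity. We say that the model has \emph{type $p$} if
$u_{f,g}(x)/p(x)$ has a finite limit for all $f,g\in\B$, and this limit is positive for
$f,g\in\B_+$. In that case, for every nonempty $\mathbb A\subset\mathbb E$,
\begin{equation}\label{type}
 P\{X>x,\,Z\in\mathbb A\}\sim C_{\mathbb A}\,p(x)e^{-\alpha x},
 \qquad 0<C_{\mathbb A}<\infty .
\end{equation}
This covers the joint and the marginal distributions. The corresponding density is
asymptotic to $\alpha$ times \eqref{type}, because convexity gives
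$|u_{f,f}'(x)|\le2u_{f,f}(x/2)/x=o(p(x))$.

\begin{theorem}\label{th-exp}
Under Assumption~\ref{ass}, exactly one of the following holds.

Case (i) $0$ is an eigenvalue of $H$ on $L^2(\xi)$. It is then simple, with an
eigenfunction $h>0$, and $u_{f,g}(x)\to\ip fh\ip gh/\ip h{Rh}$. The model has type $1$.

Case (ii) $0$ is not an eigenvalue of $H$, and $u_{f,g}(x)\to0$ for all $f,g\in\B$. In
particular, $P\{X>x\}=o(e^{-\alpha x})$.
\end{theorem}

\begin{proof}
By \eqref{cm}, $u_{f,f}(x)\to\nu_f(\{s_*\})/s_*$. The eigenspace of $K$ at $s_*$ is
$A^{1/2}\ker H$. Since $e^H$ has norm $1$ and a strictly positive kernel, the
Perron--Frobenius theorem shows that $\ker H$ is trivial or is spanned by some $h>0$. In
the latter case $Rh=s_*Ah$, so $\ip h{Rh}>0$ and
\[
 \nu_f(\{s_*\})=\frac{\ip fh^2}{\ip h{Ah}}=\frac{s_*\ip fh^2}{\ip h{Rh}} .
\]
Polarization completes the proof.
\end{proof}

\section{Asymptotic analysis of $u_{f,g}(x)$}\label{sec4}

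Let $\tilde H\le0$ be the sum of $Q$ and a bounded multiplication operator. We say that
$\tilde H$ has \emph{profile} $(p,\eta)$ if $p$ is regularly varying, $\eta$ is a linear
functional on $\B$ that is strictly positive on $\B_+$, and
\begin{equation}\label{profile}
 \lim_{t\to\infty}\frac{\ip f{e^{t\tilde H}g}}{p(t)}=\eta(f)\eta(g),\qquad f,g\in\B .
\end{equation}

\begin{remark}\label{rem-pos}
Given \eqref{profile}, it is enough to check that $\eta(\one_o)\ne0$ for one state $o$.
Choose the sign of $\eta$ so that $\eta(\one_o)>0$. For $f\in\B_+$, irreducibility gives
$e^{\tilde H}f\ge\varepsilon\one_o$ with $\varepsilon>0$. Since $p(t+1)\sim p(t)$, it
follows that $\eta(f)\ge\varepsilon\eta(\one_o)$.
\end{remark}

\begin{theorem}\label{th-transfer}
Suppose that Assumption~\ref{ass} holds, that $H$ has profile $(p,\eta)$, and that
$\Lambda$ is differentiable at $\alpha$. Put $v=\Lambda'(\alpha)$. Then $v>0$, the model
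has type $p$, and for nonempty $\mathbb A$,
\[
 P\{X>x,\,Z\in\mathbb A\}\sim
 \frac{\eta(b)\eta(\one_{\mathbb A})}{v}\,p(x/v)\,e^{-\alpha x}.
\]
In particular,
\[
 P\{X>x\}\sim\frac{\eta(b)}{v\,\eta(1)}\,e^{-\alpha x}\,Ee^{\alpha S(x/v)} .
\]
\end{theorem}

\begin{proof}
Convexity gives $v>0$. Fix $f\in\B$, $0<a<a'$ and $0<\varepsilon<v/2$. For $\delta>0$,
\[
 E\big[e^{\alpha S(t)};|S(t)-vt|>\varepsilon t\big]
 \le e^{t[\Lambda(\alpha+\delta)-\delta(v+\varepsilon)]}
   +e^{t[\Lambda(\alpha-\delta)+\delta(v-\varepsilon)]},
\]
and both exponents are negative when $\delta$ is small. Since
$S(t)\le\|r\|_\infty t$,
\[
 \int_{aT}^{a'T}u_{f,f}(x)\,dx=\int_{aT/\|r\|_\infty}^\infty
 E\big[f(Z(0))f(Z(t))e^{\alpha S(t)};\,aT<S(t)\le a'T\big]\,dt .
\]
We may thus insert or remove the restriction $|S(t)-vt|\le\varepsilon t$ at a cost that
is exponentially small in $T$.

Under this restriction, the condition $aT<S(t)\le a'T$ holds if
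$aT/(v-\varepsilon)<t\le a'T/(v+\varepsilon)$. It fails if $t\le aT/(v+\varepsilon)$ or
$t>a'T/(v-\varepsilon)$. The remaining values of $t$ form a set of measure
$O(\varepsilon T)$, on which the integrand is bounded by
$\|f\|_\infty^2k_t(1,1)=O(p(T))$. Consequently, for large $T$,
\[
 \int_{aT}^{a'T}u_{f,f}(x)\,dx=\int_{aT/v}^{a'T/v}k_t(f,f)\,dt+O(\varepsilon Tp(T)),
\]
with an implied constant independent of $\varepsilon$. Let $-\beta$ be the index of $p$.
By \eqref{profile} and the uniform convergence theorem for regularly varying functions,
\[
 \frac1{Tp(T)}\int_{aT}^{a'T}u_{f,f}(x)\,dx\longrightarrow
 \eta(f)^2v^{\beta-1}\int_a^{a'}y^{-\beta}dy .
\]
The function $u_{f,f}$ is nonincreasing by Lemma~\ref{lem-cm}. Hence
Lemma~\ref{lem-taub}(i) gives $u_{f,f}(x)/p(x)\to\eta(f)^2v^{\beta-1}$. Now polarize and
use \eqref{tail}. The last assertion follows from
$Ee^{\alpha S(t)}\sim\eta(1)^2p(t)$.
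\end{proof}

The hypotheses of this theorem are preserved by superposition.

\begin{theorem}\label{th-prod}
Suppose that Assumption~\ref{ass} holds, that $Z=(Z_1,\dots,Z_N)$ consists of
independent reversible chains with generators $Q_k$, and that
$r_i=\sum_kr^{(k)}_{i_k}$. Put $\Lambda_k(\theta)=\sup\spec(Q_k+\theta R_k)$. Assume
that each $\Lambda_k$ is differentiable at $\alpha$, and that each
$H_k=Q_k+\alpha R_k-\Lambda_k(\alpha)$ has a profile $(p_k,\eta_k)$. Then the model has
type $p_1\cdots p_N$. Each $\eta_k$ is a finite measure, and the law of $Z$ given $X>x$
converges in total variation to the product of the normalized $\eta_k$.
\end{theorem}

\begin{proof}
The finite measures
$\mathbb A\mapsto\ip{\one_{\mathbb A}}{e^{tH_k}1}/p_k(t)$ converge on every set. By
Nikodym's convergence theorem, $\eta_k$ is countably additive. The nonnegative arrays
$\ip{\one_i}{e^{tH_k}\one_j}/p_k(t)$ converge entrywise to
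$\eta_k(\one_i)\eta_k(\one_j)$, and their total masses converge to the mass of the limit.
By Scheff\'e's lemma they converge in $\ell^1$, and so do their tensor products. Since
$\Lambda=\sum_k\Lambda_k$ vanishes at $\alpha$, we have $e^{tH}=\bigotimes_ke^{tH_k}$.
Thus $H$ has profile $(\prod_kp_k,\bigotimes_k\eta_k)$, and Theorem~\ref{th-transfer}
applies.
\end{proof}

Differentiability will be checked by the next lemma. Inequalities between operators are
meant in the sense of quadratic forms.

\begin{lemma}\label{lem-diff}
Let $Q$ be bounded and reversible, let $r$ be bounded, and put
$T=\Lambda(\theta)-Q-\theta R$ for a fixed real $\theta$.

(i) Suppose there is a number $v$ such that, for every $\varepsilon>0$,
$|R-v|\le\varepsilon+C_\varepsilon T$ for some $C_\varepsilon>0$. Then
$\Lambda'(\theta)=v$.

(ii) Suppose that $\ker T=\{0\}$ and that $V$ is a finitely supported function. Then, for
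every $\varepsilon>0$, $|V|\le\varepsilon+C_\varepsilon T$ for some $C_\varepsilon>0$.
\end{lemma}

\begin{proof}
(i) For $|\delta|\le1/C_\varepsilon$ we have
$-T+\delta R\le\delta v+\varepsilon|\delta|$. Hence
$\Lambda(\theta+\delta)-\Lambda(\theta)\le\delta v+o(|\delta|)$ for both signs of
$\delta$. For a convex function this implies the claim.

(ii) The spectral projections $\Pi_\delta$ of $T$ on $[0,\delta]$ tend strongly to $0$
as $\delta\downarrow0$. As $V$ has finite rank, $\||V|^{1/2}\Pi_\delta\|\to0$. Splitting
a vector according to $\Pi_\delta$ gives
$|V|\le2\||V|^{1/2}\Pi_\delta\|^2+2\|V\|_\infty\delta^{-1}T$.
\end{proof}

\section{Exact tail asymptotics for $N$ additive $M/M/c$ sources}\label{sec5}

Consider first one $M/M/c$ queue with arrival rate $\lambda$ and service rate $\mu$,
where $\lambda<c\mu$. Let $r_i$ be any real numbers with $r_i=r_m$ for $i\ge m$, where
$m\ge c$. No sign or drift condition is imposed on a single source. The unitary map
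$f\mapsto\sqrt\xi f$ from $L^2(\xi)$ to $\ell^2$ turns $Q+\theta R$ into the Jacobi
matrix
\[
 (J(\theta)y)_i=a_{i-1}y_{i-1}+d_iy_i+a_iy_{i+1},
\]
where
\[
 a_i=\sqrt{\lambda\mu\min(i+1,c)},\qquad d_i=\theta r_i-\lambda-\mu\min(i,c).
\]
Note that $a_{-1}=0$, and that $a_i=a:=\sqrt{c\lambda\mu}$ for $i\ge c-1$. This matrix is
a finite-rank perturbation of one with constant coefficients. Its spectrum consists of
finitely many simple eigenvalues and the band $[\Sigma(\theta)-4a,\Sigma(\theta)]$, where
\[
 \Sigma(\theta)=\theta r_m-\big(\sqrt{c\mu}-\sqrt\lambda\big)^2 .
\]
Since $\Sigma(0)<0$, every finite product of such queues satisfies
Assumption~\ref{ass}(i).

We use some standard facts on Jacobi matrices \cite{T00}. Let $P_i(z)$ solve $JP=zP$
with $P_0=1$, and write
\begin{equation}\label{kappa}
 z=\Sigma(\theta)+4a\sinh^2(\kappa/2).
\end{equation}
Let $F_i(\kappa)$ solve the same recurrence at all sites $i\ge1$, with
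$F_i=e^{-\kappa i}$ for $i\ge m-1$. The Wronskian
\[
 D(\kappa)=(z-d_0)F_0-a_0F_1=a(P_mF_{m-1}-P_{m-1}F_m)
\]
is entire in $(\kappa,\theta)$. For $\Re\kappa>0$ it vanishes only at eigenvalues, and
\begin{equation}\label{green}
 (z-J)^{-1}(i,j)=\frac{P_{\min(i,j)}(z)\,F_{\max(i,j)}(\kappa)}{D(\kappa)} .
\end{equation}

At $z=\Sigma(\theta)$ the sequence $P_i$ is affine for $i\ge m-1$. By Sturm's oscillation
theorem, $\Lambda(\theta)=\Sigma(\theta)$ if and only if this sequence is positive. With
all $P_i$ evaluated at $\Sigma(\theta)$, we define the \emph{index} of the source by
\begin{equation}\label{index}
 \beta(\theta)=
 \begin{cases}
 3/2,&\text{if }P_0,\dots,P_{m-1}>0\text{ and }P_m>P_{m-1},\\
 1/2,&\text{if }P_0,\dots,P_{m-1}>0\text{ and }P_m=P_{m-1},\\
 0,&\text{otherwise.}
 \end{cases}
\end{equation}
Thus $\beta(\theta)=0$ exactly when $\Lambda(\theta)>\Sigma(\theta)$.

\begin{lemma}\label{lem-one}
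Fix a real $\theta$ and let $\beta=\beta(\theta)$. Then $\Lambda$ is differentiable at
$\theta$. For some $C>0$, the numbers $\eta_i=C\sqrt{\xi_i}P_i(\Lambda(\theta))$ are
positive and summable, and as $t\to\infty$,
\begin{equation}\label{l1}
 \sum_{i,j}\Big|\ip{\one_i}{e^{t(Q+\theta R-\Lambda(\theta))}\one_j}
 -t^{-\beta}\eta_i\eta_j\Big|=O(t^{-\beta-1}).
\end{equation}
\end{lemma}

\begin{proof}
If $\beta=0$, then $\Lambda(\theta)$ is an isolated simple eigenvalue, so it is analytic
in $\theta$. Otherwise $\Lambda(\theta)=\Sigma(\theta)$ is not an eigenvalue, since a
nonzero affine sequence is not in $\ell^2$. Lemma~\ref{lem-diff} then gives
$\Lambda'(\theta)=r_m$.

The inner product in \eqref{l1} equals
\[
 \sqrt{\xi_i\xi_j}\int e^{t(z-\Lambda(\theta))}P_i(z)P_j(z)\,\varrho(dz),
\]
where $\varrho$ is the spectral measure of $J$ at the site $0$. Parametrize the band by
$\kappa=\mathrm i\varphi$, $0<\varphi<\pi$. Constancy of the Wronskian of $F$ and $\bar F$
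gives $|\Im(F_0\bar D)|=a\sin\varphi$. Hence $D$ has no zero inside the band, and at most
a simple zero at either end. The ends are not eigenvalues. By \eqref{green} and Stieltjes
inversion, the restriction of $\varrho$ to the band is
\[
 w(\varphi)\,d\varphi,\qquad
 w(\varphi)=\frac{2a^2\sin^2\varphi}{\pi D(\mathrm i\varphi)D(-\mathrm i\varphi)},
\]
and $w$ is even, analytic and bounded. For $i\ge m$, the polynomial $P_i$ is a combination
of two Chebyshev polynomials of the second kind with coefficients $P_m$ and $-P_{m-1}$.
So $P_i=O(1+i)$ and $P_i'=O((1+i)^3)$ uniformly on the band, while $\sqrt{\xi_i}$ decays
geometrically.

For every eigenvector $y\in\ell^2$ the sequence $\sqrt{\xi_i}\,y_i$ is summable. Hence
eigenvalues below $\Lambda(\theta)$ contribute exponentially small terms in $\ell^1$. If
$\beta=0$, so does the band, and the positive top eigenvector gives \eqref{l1}.

If $\beta>0$, then $D(0)=a(P_m-P_{m-1})$ vanishes exactly when $\beta=1/2$. In both
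cases $w(\varphi)=\varphi^{2\beta-1}(w_0+O(\varphi^2))$ with $w_0>0$. The band
contributes $\sqrt{\xi_i\xi_j}$ times
\[
 \int_0^\pi e^{-4at\sin^2(\varphi/2)}\varphi^{2\beta-1}
 \Big[w_0P_i(\Sigma)P_j(\Sigma)+O\big(\varphi^2(1+i)^3(1+j)^3\big)\Big]d\varphi ,
\]
and Laplace's method gives \eqref{l1}.
\end{proof}

\begin{theorem}\label{th-N}
Let $Z_1,\dots,Z_N$ be independent stable $M/M/c_k$ queues with arbitrary parameters.
Let $r_i=\sum_kr^{(k)}_{i_k}$, where each $r^{(k)}$ is eventually constant, and suppose
that $r$ has negative mean and takes a positive value. Let $\beta_k$ be the index
\eqref{index} of the $k$th source at $\theta=\alpha$. Then, for every nonempty
$\mathbb A$, there is a constant $0<C_{\mathbb A}<\infty$ such that
\[
 P\{X>x,\,Z\in\mathbb A\}\sim C_{\mathbb A}\,x^{-(\beta_1+\dots+\beta_N)}e^{-\alpha x}.
\]
Given $X>x$, the queue lengths are asymptotically independent. The limit law of $Z_k$ is
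proportional to $(\xi^{(k)}_i)^{1/2}P^{(k)}_i(\Lambda_k(\alpha))$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem-one} verifies the hypotheses of Theorem~\ref{th-prod} with
$p_k(t)=t^{-\beta_k}$.
\end{proof}

\section{Exact tail asymptotics for two queues with arbitrary rates}\label{sec6}

Let $Z_1$ and $Z_2$ be independent stable $M/M/c_1$ and $M/M/c_2$ queues. Suppose that,
for some $m\ge\max(c_1,c_2)$,
\begin{equation}\label{rates}
 r_{i,j}=r_{\min(i,m),\,\min(j,m)} .
\end{equation}
This includes every function of the two numbers of busy servers. Write
$r_{i,j}=r^{(1)}_i+r^{(2)}_j+W(i,j)$, where $r^{(1)}_i=r_{i,m}$ and
$r^{(2)}_j=r_{m,j}-r_{m,m}$. Then $W$ vanishes outside the finite set
$\F=\{0,\dots,m-1\}^2$.

Let $J_k,\Lambda_k,\Sigma_k,\beta_k$ be the objects of Section~\ref{sec5} for the $k$th
queue with rates $r^{(k)}$. Identifying $L^2(\xi)$ with $\ell^2$ as before, we have
\[
 Q+\theta R=H^0(\theta)+\theta W,\qquad
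 H^0(\theta)=J_1(\theta)\otimes I+I\otimes J_2(\theta).
\]
By Weyl's theorem, the top of the essential spectrum of both operators is
\begin{equation}\label{ess}
 \Sigma(\theta)=\max\{\Lambda_1(\theta)+\Sigma_2(\theta),\
 \Sigma_1(\theta)+\Lambda_2(\theta)\}\le\Lambda(\theta).
\end{equation}
When the argument $\theta$ is omitted, it equals $\alpha$. Thus
$\Sigma_1+\Sigma_2\le\Sigma\le0$. If $\Sigma<0$, then $0$ is an eigenvalue of $H$ and
Theorem~\ref{th-exp} applies. The next two lemmas treat the remaining possibilities.

In the first, the two terms in \eqref{ess} may tie, and $\Lambda$ need not be
differentiable. We therefore work directly with the transform \eqref{laplace}.

\begin{lemma}\label{lem-edge}
If $\Sigma_1+\Sigma_2<\Sigma=0$, the model has type $1$, $x^{-1/2}$ or $x^{-3/2}$.
\end{lemma}

\begin{proof}
By Theorem~\ref{th-exp} we may assume that $0$ is not an eigenvalue of $H$. Let
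$\mathcal H\subset L^2(\xi)$ be the Hilbert space with squared norm $\sum\xi^{1/2}f^2$.
It contains $\B$, and the finitely supported functions are dense in it. Call a family of
bounded bilinear forms on $\mathcal H$ \emph{meromorphic} if it is an analytic family
divided by a scalar analytic function that is not identically zero.

\emph{Step 1: continuation of the resolvent.} Put $\theta=\alpha-y^2$ and
$z=y^2\omega$, with $y,\omega>0$ small. We claim that
$\ip f{(z-H^0(\theta))^{-1}g}$ extends meromorphically to a neighbourhood of
$(y,\omega)=(0,0)$.

Choose $\delta>0$ so that $\Sigma_1+\Sigma_2+2\delta<0$ and $\Sigma_k+\delta$ is not an
eigenvalue of $J_k(\alpha)$. For $\theta$ near $\alpha$, the spectrum of $J_k(\theta)$
above $\Sigma_k+\delta$ consists of finitely many simple eigenvalues. These and their
eigenprojections are analytic in $\theta$. Let $\Pi_k$ be the sum of the eigenprojections,
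and split the resolvent according to
\[
 I=\Pi_1\otimes I+I\otimes\Pi_2-\Pi_1\otimes\Pi_2+(I-\Pi_1)\otimes(I-\Pi_2).
\]
The fourth part is analytic near $(z,\theta)=(0,\alpha)$, by the choice of $\delta$. The
third is a finite sum of analytic terms divided by $z-\tau(\theta)-\tau'(\theta)$, where
$\tau$ and $\tau'$ are eigenvalues of $J_1$ and $J_2$. So it is meromorphic.

The first part is a finite sum of eigenprojections of $J_1(\theta)$ tensored with
$(z-\tau(\theta)-J_2(\theta))^{-1}$. The latter is given by \eqref{green} for the second
queue, with
\[
 4a\sinh^2(\kappa/2)=z-\tau(\theta)-\Sigma_2(\theta).
\]
At $(y,\omega)=(0,0)$ the right side is nonnegative. If it is positive, then $\kappa$ is
analytic and $\Re\kappa>0$. If it is zero, then $\tau=\Lambda_1$ near $\alpha$. By
\eqref{ess}, the convex function $\Lambda_1(\theta)+\Sigma_2(\theta)$ is negative on
$(0,\alpha)$, so its derivative $v_1$ at $\alpha$ is positive. The right side is then
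$y^2(v_1+\omega+O(y^2))$, and $\kappa$ is again analytic in $(y,\omega)$.

In either case, for any $\varepsilon>0$, the numerator in \eqref{green} is
$O(e^{\varepsilon(i+j)})$ on a small enough neighbourhood. For $f\in\mathcal H$, the
vector $\sqrt\xi f$ is an $\ell^2$ vector multiplied by the geometrically decaying weight
$\xi^{1/4}$. Hence the numerator defines an analytic family of bounded forms on
$\mathcal H$. The denominator $D$ is not identically zero. The second part is handled in
the same way, which proves the claim.

Since $W$ is supported on $\F$, the resolvent identity expresses
$(z-Q-\theta R)^{-1}$ through $(z-H^0(\theta))^{-1}$ and the inverse of a matrix indexed
by $\F$. Its determinant is nonzero wherever both resolvents exist. Therefore
\[
 \ip f{(z-Q-\theta R)^{-1}g}
 =\frac{\mathcal N_{y,\omega}(f,g)}{\omega^l\Delta(y,\omega)},
\]
where $\mathcal N$ and $\Delta$ are analytic, $l\ge0$, and
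$\Delta(\cdot,0)\not\equiv0$. For each small $y>0$ the left side stays bounded as
$\omega\downarrow0$, because $\Lambda(\theta)<0$. So $\omega^l$ divides $\mathcal N$, and
we may set $\omega=0$. We obtain a convergent Laurent expansion
\[
 \Phi_y(f,g):=\ip f{(-Q-(\alpha-y^2)R)^{-1}g}=\sum_{n\ge-n_0}\gamma_n(f,g)\,y^n ,
\]
whose coefficients are bounded symmetric forms on $\mathcal H$.

\emph{Step 2: the type $x^{-1/2}$.} Let $f,g\in\B$ and $s=y^2$. By \eqref{laplace},
$\Phi_y(f,g)$ differs from $\int_0^\infty e^{-sx}u_{f,g}(x)dx$ by a function analytic at
$s=0$. By Theorem~\ref{th-exp}, $u_{f,g}(x)\to0$, so $\gamma_n=0$ for $n\le-2$.
Lemma~\ref{lem-taub}(ii) and polarization give
\[
 x^{1/2}u_{f,g}(x)\to\gamma_{-1}(f,g)/\sqrt\pi .
\]
Suppose that $\gamma_{-1}\ne0$. This form is nonnegative definite and bounded on
$\mathcal H$, so $\gamma_{-1}(\one_o,\one_o)>0$ for some state $o$. For $f,g\in\B_+$,
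both $e^{Q+\theta R}f$ and $e^{Q+\theta R}g$ dominate $\varepsilon\one_o$, for some
$\varepsilon>0$ and all $\theta$ near $\alpha$. Hence
\begin{equation}\label{solid}
 \ip f{e^{(t+2)(Q+\theta R)}g}\ge
 \varepsilon^2\ip{\one_o}{e^{t(Q+\theta R)}\one_o}.
\end{equation}
Integrating over $t$ gives $\Phi_y(f,g)\ge\varepsilon^2\Phi_y(\one_o,\one_o)$. Thus
$\gamma_{-1}(f,g)>0$, and the type is $x^{-1/2}$.

\emph{Step 3: the type $x^{-3/2}$.} Suppose that $\gamma_{-1}=0$. Differentiating in $s$,
we get
\[
 \int_0^\infty xe^{-sx}u_{f,g}(x)\,dx=-\frac{\gamma_1(f,g)}{2\sqrt s}+O(1).
\]
As before, $x^{3/2}u_{f,g}(x)\to-\gamma_1(f,g)/(2\sqrt\pi)$. It remains to exclude
$\gamma_1(f,g)=0$ for $f,g\in\B_+$.

In that event $\int_0^\infty xu_{f,g}(x)dx<\infty$. For small $\varepsilon>0$, the
quantity
\[
 E[e^{\alpha S(t)};S(t)\le\varepsilon t]\le e^{t[\alpha\varepsilon/2+\Lambda(\alpha/2)]}
\]
decays exponentially, and $t<S(t)/\varepsilon$ on the complementary event. It follows
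that $\int_0^\infty tk_t(f,g)dt<\infty$. Fix any state $o$ and put
$\psi=\int_0^\infty e^{tH}\one_o\,dt$. By \eqref{solid},
\[
 \ip\psi\psi=\int_0^\infty tk_t(\one_o,\one_o)\,dt<\infty .
\]
Moreover, $\psi>0$ and $H\psi=-\one_o$.

By symmetry we may assume $\Lambda_1+\Sigma_2=0$. Then $\Lambda_1>\Sigma_1$, so $J_1$ has
a positive eigenvector $\phi\in\ell^2$ with eigenvalue $\Lambda_1$. The sequence
$\chi_j=\sum_i\phi_i\sqrt{\xi_{i,j}}\,\psi(i,j)$ is positive and square summable. It
satisfies $(J_2\chi)_j=\Sigma_2\chi_j$ for large $j$, so it is eventually affine. This is
a contradiction.
\end{proof}

Now let $\Sigma_1+\Sigma_2=0$. By \eqref{ess}, $\Lambda_k=\Sigma_k$ for $k=1,2$. Hence
$H^0\le0$ and $n:=\beta_1+\beta_2\in\{1,2,3\}$. Taking the tensor product of the two
estimates \eqref{l1} gives, for $f,g\in\B$,
\begin{equation}\label{free}
 \ip f{e^{tH^0}g}=\eta^0(f)\eta^0(g)\,t^{-n}+O(t^{-n-1}),
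\end{equation}
with $\eta^0$ strictly positive on $\B_+$. Define
\[
 \begin{array}{c|ccc}
  n&1&2&3\\ \hline
  p_n(t)&t^{-1}(\log t)^{-2}&t^{-2}&t^{-3}\\
  p_n^*(t)&t^{-1}&(\log t)^{-1}&1
 \end{array}
\]

\begin{lemma}\label{lem-corner}
Let $\Sigma_1+\Sigma_2=0$, and let $V_0$ be a real function supported on $\F$.

(i) If $H^0+V_0\le0$, then $H^0+V_0$ has a profile with $p=p_n$ or $p=p_n^*$.

(ii) If $V_0=-M\one_\F$ with $M>0$, then $p=p_n$.

(iii) If $n\ge2$, there is an $M>0$ such that $H^0+M\one_\F\le0$ and this operator has
$p=p_n^*$.
\end{lemma}

\begin{proof}
Throughout, $s\downarrow0$, $L=\log(1/s)$ and $\partial=d/ds$. For an operator $H^a\le0$
write $G^a=(s-H^a)^{-1}$ and $G^a(f,g)=\ip f{G^ag}$. Let $G^a_\F$ be the compression of
$G^a$ to the finite-dimensional space $L^2(\F)$ of functions supported on $\F$.

The function $t\mapsto\ip f{e^{tH^a}f}$ is nonnegative and nonincreasing. By
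Lemma~\ref{lem-taub}(ii) and polarization, \eqref{profile} with $p=p_n$ is therefore
equivalent to
\begin{equation}\label{deriv}
 (-\partial)^nG^a(f,g)=\big(\eta(f)\eta(g)+o(1)\big)\times
 \begin{cases}1/(sL^2),&n=1,\\ 1/s,&n=2,3.\end{cases}
\end{equation}
In that case $G^a(f,g)$ has a finite limit at $s=0$, and its derivatives of orders
$1,\dots,n-1$ are $O(L)$.

Let $H^b=H^a+V\le0$, where the support of $V$ is exactly $\F$. The resolvent identity
reads
\begin{equation}\label{res}
 G^b=G^a+G^aTG^a,\qquad T=(V^{-1}-G^a_\F)^{-1},
\end{equation}
where $T$ acts on $L^2(\F)$ and is extended by zero. Put $f_s=f+TG^af$, so that
$G^bf=G^af_s$. Since $\partial G=-G^2$ for any resolvent,
\begin{equation}\label{chain}
 \partial G^b(f,g)=(\partial G^a)(f_s,g_s).
\end{equation}
Note that $f_s$ stays in the finite-dimensional span of $f$ and $L^2(\F)$.

\emph{Step 1: regular perturbations.} Suppose that $H^a$ has profile $(p_n,\eta)$, and
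that $V^{-1}-G^a_\F$ is invertible at $s=0$. We show that $H^b$ also has a profile with
$p=p_n$.

By \eqref{res}, $G^b(f,g)$ is a rational function of finitely many values of the form
$G^a$, and its denominator does not vanish at $s=0$. By \eqref{chain} and the chain rule,
\[
 \partial^nG^b(f,g)=(\partial^nG^a)(f_s,g_s)+O(L^n).
\]
The error collects the products of derivatives of lower order. Hence \eqref{deriv} holds
for $H^b$ with the functional $f\mapsto\eta(f_0)$, where $f_0=\lim f_s$. On $L^2(\F)$ the
map $f\mapsto f_0=TV^{-1}f$ is a bijection, so this functional does not vanish there.
Remark~\ref{rem-pos} completes the step.

\emph{Step 2: proof of (ii).} Let $H^1=H^0-M\one_\F$. For $n=2,3$, Step~1 applies by
\eqref{free}, since $-M^{-1}-G^0_\F\le-M^{-1}$.

For $n=1$, write
\[
 G^0(f,g)=B(f,g)+\ell\,\eta^0(f)\eta^0(g),\qquad \ell=\log(s_0/s).
\]
By \eqref{free}, $\partial B(f,g)=O(L)$, independently of $s_0$. So $B(f,g)$ has a finite
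limit at $s=0$. Let $B_\F$ be the matrix of $B$ on $L^2(\F)$. It is nonnegative definite
at $s=s_0$. We can therefore fix $s_0$ so small that
$\Theta:=M^{-1}+B_\F\ge(2M)^{-1}$ for $0\le s\le s_0$.

Let $B_f$ and $\eta_\F$ be the vectors of $L^2(\F)$ that represent $B(f,\cdot)$ and
$\eta^0$. By \eqref{res} and completion of the square,
\begin{align*}
 G^1(f,f)&=\min_{y\in L^2(\F)}\big\{G^0(f+y,f+y)+M^{-1}\ip yy\big\}\\
 &=B(f,f)-\ip{B_f}{\Theta^{-1}B_f}+\frac{\ell}{1+q\ell}\,\zeta(f)^2,
\end{align*}
where $q=\ip{\eta_\F}{\Theta^{-1}\eta_\F}$ and
$\zeta(f)=\eta^0(f)-\ip{\eta_\F}{\Theta^{-1}B_f}$. All quantities here except $\ell$ have
finite limits and derivatives of order $O(L)$. Denote the limits of $q$ and $\zeta$ by
$q_0>0$ and $\zeta_0$. Then
\[
 -\partial G^1(f,f)=\frac{\zeta_0(f)^2+o(1)}{q_0^2\,sL^2},
\]
which is \eqref{deriv}. For $f\in L^2(\F)$ we have
$\zeta(f)=M^{-1}\ip{\eta_\F}{\Theta^{-1}f}$. So $\zeta_0$ does not vanish on $L^2(\F)$,
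and Remark~\ref{rem-pos} applies.

\emph{Step 3: positive perturbations.} Suppose that $H^a$ has profile $(p_n,\eta)$, that
$V>0$ on $\F$, and that $H^b=H^a+V$. The symmetric matrix $V^{1/2}G^a_\F V^{1/2}$ has
strictly positive entries for $s\ge0$. Its largest eigenvalue $\nu(s)$ is therefore
simple, with a positive unit eigenvector $\chi_s$ that is continuous at $s=0$. For $s>0$,
the inequality $V\le s-H^a$ is equivalent to $\nu(s)\le1$. Hence $H^b\le0$ if and only if
$\nu(0)\le1$. If $\nu(0)<1$, Step~1 shows that $H^b$ has $p=p_n$.

Suppose that $\nu(0)=1$. We show that $H^b$ has $p=p_n^*$. Put $y_s=V^{1/2}\chi_s$. Then
\[
 -\partial\nu(s)=\int_0^\infty te^{-st}\ip{y_s}{e^{tH^a}y_s}\,dt .
\]
For $n=1,2,3$ this is asymptotic to a positive multiple of $1/(sL^2)$, $L$ and $1$,
respectively. Integrating, we find $C>0$ such that
\[
 1-\nu(s)\sim C/L,\quad CsL,\quad Cs\qquad\text{for }n=1,2,3,\text{ respectively}.
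\]
Define $\eta^*(f)=G^a(f,y_0)|_{s=0}$, which is strictly positive on $\B_+$. Since
$(1-\nu(s))T\to\ip{y_0}{\cdot}\,y_0$, we have
\[
 (1-\nu(s))f_s\to\eta^*(f)y_0,\qquad (1-\nu(s))G^b(f,f)\to\eta^*(f)^2 .
\]
For $n=2,3$, the second limit and Lemma~\ref{lem-taub}(ii) give the profiles $1/\log t$
and $1$. For $n=1$, the first limit, \eqref{chain} and \eqref{deriv} give
\[
 -\partial G^b(f,f)=\frac{\eta^*(f)^2\eta(y_0)^2+o(1)}{C^2s},
\]
and Lemma~\ref{lem-taub}(ii) gives the profile $1/t$.

\emph{Step 4: conclusion.} For (i), take $M>\|V_0\|_\infty$, and apply Step~3 to
$H^a=H^0-M\one_\F$ and $V=V_0+M\one_\F$. For (iii), apply Step~3 to $H^a=H^0$ and
$V=M\one_\F$, where $1/M$ is the largest eigenvalue of $G^0_\F$ at $s=0$.
\end{proof}

\begin{theorem}\label{th-eight}
Consider a fluid model driven by independent stable $M/M/c_1$ and $M/M/c_2$ queues.
Suppose that $r$ satisfies \eqref{rates}, has negative mean and takes a positive value.
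Then the model has a type $p$, so that \eqref{type} holds, and $p$ is as follows.

Case (i) If $\Sigma<0$, then $p(x)=1$.

Case (ii) If $\Sigma_1+\Sigma_2<\Sigma=0$, then $p(x)$ is $1$, $x^{-1/2}$ or $x^{-3/2}$.

Case (iii) If $\Sigma_1+\Sigma_2=0$, then $p$ is $p_n$ or $p_n^*$, where
$n=\beta_1+\beta_2$.

\noindent Thus $p$ is one of the eight functions \eqref{eight}. For every pair of stable
queues and every $m\ge\max(c_1,c_2)$, each of the eight occurs for some $r$.
\end{theorem}

\begin{proof}
Cases (i) and (ii) follow from Theorem~\ref{th-exp} and Lemma~\ref{lem-edge}. In Case
(iii), Lemma~\ref{lem-corner} with $V_0=\alpha W$ gives a profile for $H$. By the
spectral theorem, $p=1$ exactly when $0$ is an eigenvalue of $H$, and then
Theorem~\ref{th-exp} applies.

Otherwise, apply Lemma~\ref{lem-diff}(ii) first to each $\Sigma_k-J_k$ and then to $-H$.
For any $\varepsilon>0$ there are constants such that
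\[
 |R-r_{m,m}|\le2\varepsilon-CH^0+|W|\le2\varepsilon-CH+C'\one_\F\le3\varepsilon-C''H .
\]
Hence $\Lambda'(\alpha)=r_{m,m}$, and Theorem~\ref{th-transfer} applies.

To realize the types we use Remark~\ref{rem-one} and arrange that $\alpha=1$. Take
$P_i=1$ or $P_i=i+1$, and define $r^{(k)}$ by the equation $J_k(1)P=0$. Then
$r^{(k)}_i=(\sqrt{c_k\mu_k}-\sqrt{\lambda_k})^2$ for $i\ge c_k$. So
$\Lambda_k(1)=\Sigma_k(1)=0$, and the index is $1/2$ or $3/2$, respectively. The choice
$r^{(k)}=0$ has $\Lambda_k(1)=0$ and index $0$.

By Theorem~\ref{th-N}, sums of two such rate functions, not both zero, give the powers
$x^{-1/2}$, $x^{-1}$, $x^{-3/2}$, $x^{-2}$ and $x^{-3}$. Subtracting $M\one_\F$ when
$n=1$ gives $1/(x\log^2x)$, by Lemma~\ref{lem-corner}(ii). Adding $M\one_\F$ as in
Lemma~\ref{lem-corner}(iii) gives $1/\log x$ when $n=2$, and $1$ when $n=3$. These
modifications leave $\sup\spec(Q+R)=0$, by \eqref{ess}.
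\end{proof}

\section{Special cases}\label{sec7}

\subsection{Fluid queue driven by $N$ identical $M/M/1$ queues}

Let each of $N$ independent $M/M/1$ queues with load $\rho=\lambda/\mu$ emit fluid at
rate $1$ while it is busy. Let the buffer drain at rate $N\sigma$, where
$\rho<\sigma<1$.

\begin{theorem}\label{th-mm1}
The marginal distribution has the following tail asymptotics.

Case (i) If $\sigma<\sqrt\rho$, then $P\{X>x\}\sim Ce^{-\alpha x}$.

Case (ii) If $\sigma=\sqrt\rho$, then $P\{X>x\}\sim Cx^{-N/2}e^{-\alpha x}$.

Case (iii) If $\sigma>\sqrt\rho$, then $P\{X>x\}\sim Cx^{-3N/2}e^{-\alpha x}$.

\noindent If $N=2$, $\sigma=\sqrt\rho$, and the drain rate is raised by any positive
amount while both queues are empty, then $\alpha$ is unchanged and
$P\{X>x\}\sim Ce^{-\alpha x}/(x\log^2x)$.
\end{theorem}

\begin{proof}
Each source has $r_0=-\sigma$ and $r_i=1-\sigma$ for $i\ge1$, and $\alpha$ is the positive
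zero of $\Lambda_1$. Put $\theta_c=\mu-\sqrt{\lambda\mu}$. At the band edge,
$P_1=1+(\theta-\theta_c)/\sqrt{\lambda\mu}$. So the index is $0$, $1/2$ or $3/2$
according as $\theta<\theta_c$, $\theta=\theta_c$ or $\theta>\theta_c$. Also
$\Lambda_1(\theta_c)=\Sigma_1(\theta_c)=\theta_c(\sqrt\rho-\sigma)$. Hence
$\alpha-\theta_c$ has the sign of $\sigma-\sqrt\rho$, and Theorem~\ref{th-N} gives the
three cases. The last assertion follows from \eqref{ess}, Lemma~\ref{lem-corner}(ii) and
the proof of Theorem~\ref{th-eight}.
\end{proof}

\begin{remark}
For $N=1$ and $\sigma=1/(1+r)$ this is, up to scale, the model of \cite{LLZ18} with
$c=1$. Contrary to a statement there, the type $x^{-3/2}$ does occur for $c=1$, namely
when $\mu>\lambda(1+r)^2$. In that range, the root $\mu/(1+r)-\lambda$ of their
rationalized equation belongs to the other branch of the kernel.
\end{remark}

\subsection{Fluid queue driven by a two-node Jackson network}

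Let $a>0$ and $0<\rho<1$. Each of two single-server nodes has external arrival rate
$\sqrt\rho$ and service rate $\mu=a+1/\sqrt\rho$. A served customer moves to the other
node with probability $a/\mu$, and leaves otherwise. The network is reversible, with
$\xi_{i,j}=(1-\rho)^2\rho^{i+j}$. Its Dirichlet form dominates the one for $a=0$, so it
has a spectral gap. Let each busy server emit fluid at rate $\mu$, with the drain rate
chosen so that
\[
 r_{i,j}=\mu\big(\one\{i>0\}+\one\{j>0\}\big)-\big(4+2a-2\sqrt\rho\big).
\]

\begin{theorem}\label{th-jackson}
If $\sqrt\rho<e^{-4-2a}$, this fluid model is stable and
\[
 P\{X>x\}\sim Cx^{-\beta}e^{-x},\qquad
 \beta=1+\frac{\pi}{\arccos\big(a/(1+a)\big)} .
\]
As $a$ ranges over $(0,\infty)$, the exponent $\beta$ takes every value in $(3,\infty)$.
\end{theorem}

\begin{proof}
After the map $f\mapsto\sqrt\xi f$, the operator $Q+R$ has constant diagonal $-(4+2a)$.
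Its off-diagonal entries are $1$ for the steps $\pm(1,0)$ and $\pm(0,1)$, and $a$ for the
steps $\pm(1,-1)$. It therefore generates a symmetric random walk killed on leaving the
quadrant. The steps have correlation coefficient $-a/(1+a)$. Let $g_t(y,y')$ be the
transition function of the killed walk.

We use the following case of \cite[Theorems 1 and 6, Example 2]{DW15}. Consider a
symmetric, strongly aperiodic walk on $\mathbb Z^2$ with bounded steps and correlation
coefficient $\varsigma\in(-1,1)$. The probability of going from $y$ to $y'$ in $n$ steps
without leaving the quadrant is asymptotic to
$V(y)V(y')n^{-1-\pi/\arccos(-\varsigma)}$. Here $V>0$ throughout the quadrant if the steps
$(1,0)$ and $(0,1)$ are allowed.

Uniformizing at rate $5+2a$ makes our walk strongly aperiodic. Averaging over the Poisson
number of steps then gives $g_t(y,y')\sim C'V(y)V(y')t^{-\beta}$. In particular
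$\sup\spec(Q+R)=0$. By Remark~\ref{rem-one}, the model is stable and $\alpha=1$.

Let $o=(0,0)$, $|y|=y_1+y_2$ and $C_0=e^{4+2a}$. Prescribing one step in each unit of
time gives $g_{|y|}(o,y)\ge C_0^{-|y|}$. Since $g_t(o,o)$ is nonincreasing,
\[
 g_t(o,o)\ge g_{t+2|y|}(o,o)\ge C_0^{-2|y|}g_t(y,y).
\]
By the Cauchy--Schwarz inequality, $g_t(y,y')\le C_0^{|y|+|y'|}g_t(o,o)$. Now
$k_t(\one_y,\one_{y'})=\sqrt{\xi_y\xi_{y'}}\,g_t(y,y')$, and $C_0\sqrt\rho<1$. By
dominated convergence, $H$ has a profile with $p(t)=t^{-\beta}$.

Finally, the killing rate is at least $1$ at each state on the axes, and $r$ equals
$r_{1,1}$ off the axes. Hence $|R-r_{1,1}|\le-2\mu H$. Lemma~\ref{lem-diff}(i) and
Theorem~\ref{th-transfer} finish the proof.
\end{proof}

\section{Concluding remarks}\label{sec8}

For reversible backgrounds, Theorem~\ref{th-transfer} reduces exact tail asymptotics to
the large-time behaviour of one self-adjoint semigroup. Semigroups factorize over
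independent sources, although the buffer distribution does not. As a result, the additive
rule for effective bandwidths has an exact counterpart for $M/M/c$ sources: the exponents
of the prefactors add as well.

The three types found for one $M/M/c$ queue become eight for two independent queues, and
a continuum when routing is allowed. Like the type $x^{-1/2}$, the two logarithmic types
require critical parameter values. As in \cite{LLZ18}, the constants involve the boundary
probabilities. We have shown that the constants are positive and finite, but we have not
computed them.

Two questions remain open. For three or more queues, our classification covers only
additive rates. Also, reversibility is essential to Lemma~\ref{lem-cm}, and we do not know
what should replace it for a general Jackson network.

\appendix
\section{Tauberian theorem}

\begin{lemma}\label{lem-taub}
Let $u\ge0$ be nonincreasing on $(0,\infty)$ and integrable near $0$. Let
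$p(x)=x^{-\beta}\mathcal L(x)$ with $\mathcal L$ slowly varying, let $n\ge0$ be an
integer, and let $C\ge0$.

(i) Suppose that, for all $0<a<a'$, as $T\to\infty$,
\[
 \frac1{T^{n+1}p(T)}\int_{aT}^{a'T}x^nu(x)\,dx\to C\int_a^{a'}y^{n-\beta}dy .
\]
Then $u(x)/p(x)\to C$.

(ii) Let $\gamma=n+1-\beta>0$. Then $u(x)/p(x)\to C$ if and only if
\[
 \int_0^\infty x^ne^{-sx}u(x)\,dx=(C+o(1))\,\Gamma(\gamma)s^{-\gamma}\mathcal L(1/s),
 \qquad s\downarrow0 .
\]
\end{lemma}

\begin{proof}
(i) We have $u\le u(T)$ on $[T,(1+\delta)T]$ and $u\ge u(T)$ on $[(1-\delta)T,T]$. Apply
the hypothesis to these two intervals and let $\delta\downarrow0$.

(ii) By Karamata's Tauberian theorem \cite[Theorem 1.7.1]{BGT87}, the transform relation
is equivalent to $\int_0^Tx^nu(x)dx=(C+o(1))T^\gamma\mathcal L(T)/\gamma$. This implies
the hypothesis of (i). Conversely, it follows from $u/p\to C$ by integration
\cite[Proposition 1.5.8]{BGT87}.
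\end{proof}

\begin{thebibliography}{99}

\bibitem{AMS82} D. Anick, D. Mitra and M. M. Sondhi (1982). Stochastic theory of a
data-handling system with multiple sources. \emph{Bell Syst. Tech. J.} 61, 1871--1894.

\bibitem{B63} V. E. Bene\v{s} (1963). \emph{General Stochastic Processes in the Theory of
Queues}. Addison-Wesley.

\bibitem{BGT87} N. H. Bingham, C. M. Goldie and J. L. Teugels (1987). \emph{Regular
Variation}. Cambridge University Press.

\bibitem{DDZ18} H. Dai, D. A. Dawson and Y. Q. Zhao (2018). Exact tail asymptotics for a
three dimensional Brownian-driven tandem queue with intermediate inputs.
arXiv:1807.08425.

\bibitem{DW15} D. Denisov and V. Wachtel (2015). Random walks in cones. \emph{Ann.
Probab.} 43, 992--1044.

\bibitem{DS97} E. A. van Doorn and W. R. W. Scheinhardt (1997). A fluid queue driven by
an infinite-state birth-death process. In \emph{Proceedings of ITC 15}, Elsevier,
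465--475.

\bibitem{EM93} A. I. Elwalid and D. Mitra (1993). Effective bandwidth of general
Markovian traffic sources and admission control of high speed networks. \emph{IEEE/ACM
Trans. Networking} 1, 329--343.

\bibitem{FM05} R. D. Foley and D. R. McDonald (2005). Bridges and networks: exact
asymptotics. \emph{Ann. Appl. Probab.} 15, 542--586.

\bibitem{GW94} P. W. Glynn and W. Whitt (1994). Logarithmic asymptotics for steady-state
tail probabilities in a single-server queue. \emph{J. Appl. Probab.} 31A, 131--156.

\bibitem{LLZ18} W. Li, Y. Liu and Y. Q. Zhao (2018). Exact tail asymptotics for fluid
models driven by an $M/M/c$ queue. arXiv:1807.02824.

\bibitem{MZ04} M. Miyazawa and Y. Q. Zhao (2004). The stationary tail asymptotics in the
$GI/G/1$-type queue with countably many background states. \emph{Adv. Appl. Probab.} 36,
1231--1251.

\bibitem{M84} M. Murata (1984). Positive solutions and large time behaviors of
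Schr\"odinger semigroups, Simon's problem. \emph{J. Funct. Anal.} 56, 300--310.

\bibitem{P26} P. Pollett (2026). Polynomial decay in absorbing continuous-time Markov
chains. arXiv:2609.27335.

\bibitem{RS78} M. Reed and B. Simon (1978). \emph{Methods of Modern Mathematical Physics
IV: Analysis of Operators}. Academic Press.

\bibitem{SE91} T. E. Stern and A. I. Elwalid (1991). Analysis of separable
Markov-modulated rate models for information-handling systems. \emph{Adv. Appl. Probab.}
23, 105--139.

\bibitem{T00} G. Teschl (2000). \emph{Jacobi Operators and Completely Integrable
Nonlinear Lattices}. American Mathematical Society.

\bibitem{VN94} J. Virtamo and I. Norros (1994). Fluid queue driven by an $M/M/1$ queue.
\emph{Queueing Systems} 16, 373--386.

\bibitem{Z21} Y. Q. Zhao (2021). Kernel method: an analytic approach for tail asymptotics
in stationary probabilities of 2-dimensional queueing systems. arXiv:2101.11661.

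\bibitem{ZBM04} B. Zwart, S. Borst and M. Mandjes (2004). Exact asymptotics for fluid
queues fed by multiple heavy-tailed on-off flows. \emph{Ann. Appl. Probab.} 14, 903--957.

\end{thebibliography}
\end{document}
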